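# How Many Mechanisms Must Be Orthogonal for Concepts to Be Identifiable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Leemann et al. (2023) showed that the gradients of a faithful encoder at two images identify $K$ linearly encoded concepts, provided that every pair of concepts acts on the image orthogonally. We determine how far this requirement can be relaxed. Suppose that only an unknown, random fraction $p$ of the pairs is orthogonal, and that gradients are observed at $n$ images. We prove that identifiability has a sharp threshold at $np=2$ as $K\to\infty$. Below it, almost every concept is ambiguous, even to a method that knows which pairs are orthogonal. Above it, all concepts and the set of orthogonal pairs are generically and globally identifiable. In particular, three images suffice when more than two thirds of the pairs are orthogonal, and this fraction cannot be lowered. The usual spanning argument would require order $K^2$ images. At the other extreme, $K/2$ orthogonal pairs are the fewest that can suffice, and they require either $2K-2$ or $2K-1$ images.

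## 1 Introduction

Post-hoc concept discovery looks for directions in a trained embedding space that correspond to the components generating the data. Real components are often dependent, so their distribution is an unreliable guide. Leemann et al. (2023) use the encoder's gradients instead. Their guarantee for independent mechanism analysis (IMA) assumes that all components change the image in mutually orthogonal directions. Under a non-degeneracy condition called NEMR, two images then suffice.

For $K$ components, this assumption consists of $\binom K2$ relations. Some are natural: the colors of two separate objects affect different pixels. Others are hard to justify, such as orthogonality between the color of an object and the light falling on it. We therefore ask how many relations are needed, and how many additional images make up for the missing ones.

A count suggests an answer. The concept directions have $K(K-1)$ degrees of freedom, and each orthogonal pair gives one equation per image. The two-image theorem has exactly as many equations as unknowns. With $n$ images, a fraction $2/n$ of the pairs might thus be enough.

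The count alone does not establish this. If the components form two equal groups and only pairs across the groups are orthogonal, then half of all pairs are orthogonal, yet no number of images separates the concepts within a group. Moreover, a locally unique solution can have distant competitors, possibly with a different set of orthogonal pairs. We show that the count nevertheless gives the exact threshold for typical sets of pairs.

Our contributions are as follows. **(1)** We prove a lower bound that the two-image theorem meets with equality. For a random fraction $p<2/n$ of orthogonal pairs, we show that almost every individual concept is ambiguous. **(2)** Our main result is that every $p>2/n$ gives global identifiability, without knowledge of the pairs. **(3)** We find the smallest number of orthogonal pairs that can suffice and determine the number of images it requires up to one.

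## 2 Related Work

**Functional criteria.** IMA is due to Gresele et al. (2021). Buchholz et al. (2022) and Simon et al. (2026) study its identifiability under nonlinear mixing, with all pairs orthogonal. Matthes et al. (2025) allow overlapping mechanisms through conditions on supports, sparsity or higher derivatives. We keep the linear encoding of Leemann et al. (2023), impose no condition on supports, and count images.

**Joint diagonalization.** Algebraically, the two-image theorem is the uniqueness of the simultaneous diagonalization of two quadratic forms, as in nonstationary source separation (Pham and Cardoso, 2001). Extensions cover block-diagonal matrices (Cai and Li, 2020) and diagonal rescalings of a common covariance (Xu et al., 2026). Our matrices share only an unknown set of zeros, and most of their entries may be nonzero.

**Graph-structured identifiability.** Draisma et al. (2013) determine the linear maps that preserve the space of all symmetric matrices with given zeros. For a known pattern, this settles our problem once the observed matrices span that space, which takes about $(1-p)K^2/2$ images. Zhang et al. (2024) identify latent variables by minimizing the number of edges of a Markov network, and our criterion follows the same principle. They allow nonlinear mixing, but assume more than $2K$ distributions plus one per edge. Lee et al. (2026) use fewer environments by exploiting interventions. We are not aware of an earlier guarantee from a constant number of matrices with an unknown dense random pattern, or of a sharp threshold for this problem.

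**Proof techniques.** Two of our reductions come from rigidity theory and tensor decomposition. At generic points, infinitesimal ambiguities extend to actual ones (Asimow and Roth, 1978), and competing solutions share a tangent space (Connelly, 2005; Chiantini and Ottaviani, 2012). Asiaee et al. (2026) also compare dimensions to exclude sparser competing graphs. Our chain construction borrows the idea of solving a coupled system from its boundary from spatially coupled codes (Kudekar et al., 2011).

## 3 Analysis

We first formalize partial orthogonality. We then state the lower bound and the matching guarantees, which Table 1 summarizes. The proofs are in Appendix A.

| Orthogonal pairs | Images | Generic outcome | Reference |
|---|---|---|---|
| all | $2$ | identifiable | Leemann et al. (2023) |
| all but one | $2$ | some concept ambiguous | Theorem 3.1(a) |
| random fraction $p<2/n$ | $n\ge2$ | almost all concepts ambiguous | Theorem 3.1(b) |
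| random fraction $p>2/n$ | $n\ge3$ | identifiable | Theorem 3.2 |
| $K/2$ disjoint pairs | $2K-1$ | identifiable | Theorem 3.3 |

*Table 1: The trade-off between orthogonal pairs and images.*

### 3.1 Problem Formalization

Components $z\in\mathbb R^K$ generate an image $x=g(z)\in\mathbb R^L$. Following Leemann et al. (2023), an encoder $f$ is *faithful* if $f(g(z))=Dz$ for an invertible matrix $D$, and its Jacobian $J_f(g(z))$ vanishes on the orthogonal complement of the columns of $J_g(z)$. A matrix $M$ of concept directions *identifies* the components if $MD$ is *monomial*, that is, a permutation matrix times an invertible diagonal matrix.

Let $O$ be a graph on $[K]=\{1,\dots,K\}$, regarded as a set of unordered pairs $ij$. Let $V_O$ be the space of symmetric $K\times K$ matrices whose entries vanish on $O$.

**Definition 3.1 (Partially independent mechanisms).** The generator $g$ satisfies *$O$-IMA* if $J_g(z)^\top J_g(z)\in V_O$ for all $z$.

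The complete graph gives IMA. We write $O\sim\mathcal G(K,p)$ if each pair belongs to $O$ independently with probability $p$.

A method observes $x_t$, $f(x_t)$ and $J_f(x_t)$ at $n$ images $x_t=g(z_t)$. Put $G_t=J_g(z_t)^\top J_g(z_t)$, and call $G=(G_1,\dots,G_n)\in V_O^n$ the *Gram tuple*. Faithfulness implies
$$J_f(x_t)=DG_t^{-1}J_g(z_t)^\top, \tag{1}$$
because the two sides agree on the columns of $J_g(z_t)$ and vanish on their orthogonal complement. For invertible $M$ and $E=MD$, we can therefore compute
$$\big(MJ_f(x_t)J_f(x_t)^\top M^\top\big)^{-1}=E^{-\top}G_tE^{-1}. \tag{2}$$

**Definition 3.2 (Partial IMA criterion).** Let $O(M)$ be the set of pairs at which all $n$ matrices in (2) vanish. The criterion selects an invertible $M$ that maximizes $|O(M)|$.

The criterion requires neither $O$ nor its size. The correct answer $M=D^{-1}$ scores at least $|O|$.

A property holds for *generic* $G$ if it holds outside the zero set of a nonzero polynomial on $V_O^n$. It then holds almost surely for any Gram tuple with a density on that space. Genericity takes the place of NEMR, which is itself a condition of this form.

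### 3.2 Non-identifiability Below the Threshold

Call concept $a$ *ambiguous* at $G$ if there are matrices $E$ arbitrarily close to the identity such that $E^{-\top}G_tE^{-1}\in V_O$ for all $t$ and row $a$ of $E$ has at least two nonzero entries. The alternative component $(Ez)_a$ then mixes several true components. The following construction shows that this ambiguity affects every method based on the observations.

**Proposition 3.1 (Indistinguishable models).** *Let $L\ge nK$, and let $G\in V_O^n$ consist of positive definite matrices. Let $D$ and $E$ be invertible, with $E^{-\top}G_tE^{-1}\in V_O$ for all $t$. There are two smooth $O$-IMA embeddings $g,g':\mathbb R^K\to\mathbb R^L$, with faithful encoders whose encoding matrices are $D$ and $DE^{-1}$, that produce identical observations at $n$ images. The Gram tuple of $g$ at these images is $G$.*

**Theorem 3.1 (Lower bound).**

*(a) If $n|O|<K(K-1)$, or if some component belongs to no pair of $O$, then some concept is ambiguous at generic $G$.*

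*(b) Fix $n\ge2$, $0<p<2/n$ and $\eta>0$. With probability tending to one as $K\to\infty$, the graph $O\sim\mathcal G(K,p)$ is such that at least $(1-\eta)K$ concepts are ambiguous at generic $G$.*

By part (a), the two-image theorem cannot spare a single orthogonal pair. Part (b) goes beyond counting. Just below the threshold, only a small fraction of the necessary equations is missing, yet almost no concept is determined.

### 3.3 Identifiability via Partially Independent Mechanisms

We say that $(O,n)$ is *identifying* if, for generic $G\in V_O^n$, every invertible $E$ for which the matrices $E^{-\top}G_tE^{-1}$ have at least $|O|$ common zero pairs is monomial. Every maximizer of the partial IMA criterion then identifies the components. Since a generic tuple has no common zeros outside $O$, it also recovers $O$ up to relabeling.

**Theorem 3.2 (Identifiability above the threshold).** *Fix $n\ge3$ and $2/n<p<1$, and let $O\sim\mathcal G(K,p)$. Then $(O,n)$ is identifying with probability tending to one as $K\to\infty$.*

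Hence, for fixed $p\in(0,1)$ with $2/p$ not an integer, the number of images needed is exactly $\lceil 2/p\rceil$ with probability tending to one. It does not grow with the number of concepts.

The difficulty is that each Gram entry appears in order $K$ of the linearized equations, so their coefficients are far from independent. We construct a tuple for which almost the entire system breaks into paths that can be solved from either end. Solving from one end gives local uniqueness. Solving from both ends shows that a change of basis cannot absorb a rank-one disturbance of a single Gram matrix on any of the subsystems. A distant competing solution would force many such absorptions, which leads to global uniqueness.

Finally, Theorem 3.1(a) shows that at least $K/2$ orthogonal pairs are needed for any number of images. This bound is attained.

**Theorem 3.3 (Identifiability with the fewest pairs).** *Let $K$ be even and let $O$ be a perfect matching. Then $(O,2K-1)$ is identifying, and $(O,n)$ is not identifying for $n<2K-2$.*

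## 4 Discussion

**Limitations.** Our results concern exact identifiability with a faithful encoder. We prove no noise bounds, give no efficient algorithm for the criterion, and report no experiments. The threshold is asymptotic in $K$, and we do not settle the critical case $np=2$. The lower bound concerns values and gradients at the observed images. It does not cover methods with further access to the encoder or stronger assumptions, such as disjoint mechanisms.

**Choosing the number of images.** Any two positive definite matrices are simultaneously diagonalizable by congruence. On two images, the IMA criterion can therefore be satisfied perfectly whether or not its assumption is true. Further images supply the missing information: under the random model, any $n>2/p$ generically suffices.

**Other observations.** Theorem 3.2 is a statement about symmetric matrices. It also applies to linearly mixed dependent sources observed in $n$ environments, when their covariance matrices, or their precision matrices, are generic with a shared random set of zeros.

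## 5 Conclusion

**Summary.** Orthogonality of all pairs is necessary for the two-image guarantee of Leemann et al. (2023). With $n$ images, a random fraction above $2/n$ suffices. A fraction below $2/n$ leaves almost every concept ambiguous.

**Outlook.** The main open question is whether a polynomial-time method reaches this threshold. It would also be useful to know how sensitivity to noise grows as $np$ decreases to $2$.

## A Proofs

We use the following standard facts (van den Dries, 1998, for F1; Mumford, 1976, for F2 and F3).

- **F1.** Projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. If the projection of a semialgebraic set has nonempty interior, the set contains the graph of a $C^1$ map over some nonempty open set.
- **F2.** Polynomial images of complex constructible sets are constructible, and their Euclidean and Zariski closures agree. In particular, a constructible subset of a complex vector space either lies in a hypersurface or is dense in the Euclidean topology.
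- **F3.** The projection $\mathbb C^a\times\mathbb P^b\to\mathbb C^a$ maps Zariski-closed sets to Zariski-closed sets.

A property of generic complex tuples also holds for generic real tuples. Throughout, $q=1-p$, and $\mathbf e_k$ denotes a unit vector. The map $\Pi_O$ restricts a symmetric matrix to its entries in $O$. We write $[w]_1$ for the $n$-tuple $(w,0,\dots,0)$.

### A.1 Linearization Lemmas

For $G\in V_O^n$, define $R_G(X)=\big(\Pi_O(X^\top G_t+G_tX)\big)_{t\le n}$. Its *equation* $(t,ij)$, for $ij\in O$, is
$$R_G(X)_{t,ij}=\sum_a X_{ai}(G_t)_{aj}+\sum_b X_{bj}(G_t)_{bi}. \tag{3}$$
Diagonal entries of $X$ do not contribute. We therefore take the domain of $R_G$ to be the matrices with zero diagonal, a space of dimension $K(K-1)$. If a submatrix of $R_G$ is injective for one tuple, it is injective for generic tuples, since one of its maximal minors is a nonzero polynomial.

**Lemma A.1 (Kernel elements give ambiguities).** *For generic $G$, if row $a$ of some $X\in\ker R_G$ is nonzero, then concept $a$ is ambiguous.*

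**Proof.** Consider $\Phi(E,G')=(E^\top G'_tE)_t$ on $\mathrm{GL}_K\times V_O^n$. By equivariance under congruence, the rank of its differential at $(E,G')$ equals the rank at $(I,G')$. That rank is $n\dim V_O+\operatorname{rank}R_{G'}$.

For generic $G$, the rank of $R_G$ is maximal, so $\Phi$ has constant rank near $(I,G)$. The fiber $\Phi^{-1}(G)$ is then locally a manifold whose tangent space is the kernel of the differential. This kernel contains $\big(X,-(X^\top G_t+G_tX)_t\big)$. Hence there is a curve $E(s)=I+sX+o(s)$ with $E(s)^{-\top}G_tE(s)^{-1}\in V_O$ for all $t$. For small $s\ne0$, its row $a$ has at least two nonzero entries. $\square$

**Lemma A.2 (Competitors share a tangent space).** *Suppose that $R_G$ is injective for generic $G$, but $(O,n)$ is not identifying. For every $G$ in some nonempty open subset of $V_O^n$, there are an invertible non-monomial $E$ and a graph $O'$ with $|O'|=|O|$ such that $\mathcal U=E^\top V_{O'}E$ contains all $G_t$ and*
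$$[\Pi_OU]_1\in\operatorname{im}R_G\quad\text{for all }U\in\mathcal U. \tag{4}$$

**Proof.** There are finitely many graphs. By F1, there are a graph $O'$ with $|O'|\ge|O|$ and a nonempty open set of tuples on which
$$G_t=E(G)^\top G'_t(G)E(G),\qquad G'_t(G)\in V_{O'},$$
where $E(G)$ is $C^1$, invertible and non-monomial. Shrink the set so that $R_G$ is injective on it, and fix $G$ there.

Let $\mathcal T=\{(X^\top G_t+G_tX)_t:X\in\mathbb R^{K\times K}\}$. Differentiating in any direction $\dot G\in V_O^n$ gives
$$\dot G_t=E^\top\dot G'_tE+X^\top G_t+G_tX,\qquad X=E^{-1}\dot E.$$
Therefore $V_O^n+\mathcal T\subseteq\mathcal U^n+\mathcal T$.

By injectivity, the left side has dimension $n\dim V_O+K(K-1)$. For diagonal $\Delta$, the matrix $X=E^{-1}\Delta E$ satisfies
$$X^\top G_t+G_tX=E^\top(\Delta G'_t+G'_t\Delta)E\in\mathcal U. \tag{5}$$
The right side thus has dimension at most $n\dim V_{O'}+K(K-1)$. Since $\dim V_{O'}\le\dim V_O$, we get $|O'|=|O|$, and the two spaces coincide. Hence $[U]_1\in V_O^n+\mathcal T$ for every $U\in\mathcal U$. Applying $\Pi_O$ proves (4). $\square$

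### A.2 Chain Lemma

In this subsection we work over $\mathbb C$. Let $P,Q,A,B\subseteq[K]$ be disjoint. We call the elements of $P$ rows and those of $Q$ columns. Consider the following part of (3):
$$T_G(X)_{t,ij}=\sum_{a\in A}X_{ai}(G_t)_{aj}+\sum_{b\in B}X_{bj}(G_t)_{bi},\qquad i\in P,\ j\in Q,\ ij\in O.$$
Its unknowns are the entries of $X$ in $A\times P$ and $B\times Q$.

Take the $P\times Q$ matrices that have rank at most one after deleting at most two rows, and restrict them to $O$. Let $\mathcal W$ be the Euclidean closure of the resulting set. By F2, it is a Zariski-closed cone.

**Lemma A.3 (Chain lemma).** *Fix $n\ge2$, $0<p<1$ and $0<\lambda<np/2$. Suppose that $|P|,|Q|\in\{\ell,\ell+1\}$ and $|A|,|B|\le\lambda\ell$. With probability $1-e^{-\Omega(\ell)}$ over $O\sim\mathcal G(K,p)$, the following hold for generic $G$.*

*(i) $T_G$ is injective.*

*(ii) If $n\ge3$ and $T_G(X)=[w]_1$ with $w\in\mathcal W$, then $X=0$.*

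**Proof.** We construct one tuple with these properties and then pass to generic tuples.

**(1) Slots and links.** Fix an integer $m>n$ so large that
$$\frac{\lambda}{n(m-n)}<\frac p{2m}. \tag{6}$$
Split $P$ as evenly as possible into $2m$ classes $P_u^\sigma$, with $u\in[m]$ and $\sigma\in\{+,-\}$. Split $Q$ likewise. Write $t^+$ for the cyclic successor of $t$ in $[n]$, so that $n^+=1$.

A *slot* is a triple $(t,u,\sigma)\in[n]\times[m]\times\{+,-\}$. Whenever $u+t\le m$, we call
$$\{(t,u,+),\ (t^+,u+t,-)\}$$
a *link*. Every slot lies in at most one link, and there are at least $n(m-n)$ links. Split $A$ as evenly as possible into sets $A_\omega$ indexed by the links $\omega$. Split $B$ likewise.

**(2) Two graph properties.** Put $h=\lceil\sqrt\ell\,\rceil$, and call a set *small* if it has at most $(2m+2)h$ elements. With probability $1-e^{-\Omega(\ell)}$, the following hold.

- **(G1)** For every $i\in P$, link $\omega$, class $Q_v^\tau$ and small $Q'\subseteq Q$, the set $A_\omega$ can be matched into $\{j\in Q_v^\tau\setminus Q':ij\in O\}$ using pairs outside $O$. The same holds with $(P,A)$ and $(Q,B)$ exchanged.
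- **(G2)** Any $h$ rows and $h$ columns span a pair of $O$.

For (G1), Chernoff's inequality and (6) show that the target set has size $y\ge|A_\omega|$ with $y=\Omega(\ell)$, except with probability $e^{-\Omega(\ell)}$. The pairs in $A\times Q$ are independent of those in $P\times Q$. By Hall's theorem, the matching then fails to exist with probability at most
$$\sum_{k=1}^y\binom yk\binom y{k-1}p^{k(y-k+1)}\le2\sum_{k\ge1}\big(y^2p^{y/2}\big)^k=e^{-\Omega(\ell)}.$$
A union bound over the $e^{O(\sqrt\ell\log\ell)}$ choices proves (G1). Property (G2) fails with probability at most $(\ell+1)^{2h}q^{h^2}=e^{-\Omega(\ell)}$.

**(3) The special tuple.** For $a\in A_\omega$ and $j\in Q_v^\tau$, set $(G_t)_{aj}=0$ unless $(t,v,\tau)\in\omega$ and $aj\notin O$. Treat $B\times P$ in the same way. Choose the remaining entries in these two rectangles generically, and call the tuple $G^\circ$. A matching gives a nonzero maximal minor. Thus, whenever $(t,v,\tau)\in\omega$, the submatrix of $G_t^\circ$ between $A_\omega$ and a target set in (G1) has rank $|A_\omega|$. The same holds for $B_\omega$.

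Fix small sets $P'\subseteq P$ and $Q'\subseteq Q$ of *exceptional* rows and columns. The *cell* $(t;u,\sigma;v,\tau)$ consists of the equations $(t,ij)$ with $i\in P_u^\sigma\setminus P'$ and $j\in Q_v^\tau\setminus Q'$. A *packet* of the first kind consists of the unknowns in $A_\omega\times(P_u^\sigma\setminus P')$. A packet of the second kind consists of those in $B_\omega\times(Q_v^\tau\setminus Q')$.

Each packet occurs in two cells, one for each slot of its link. Each cell involves at most one packet of each kind. By the rank property, if $T_{G^\circ}(X)$ vanishes on a cell and all but one of its packets are zero, then the remaining packet is zero too.

**(4) The cells form paths.** Regard cells as vertices and packets as edges. Temporarily allow all $u,v\in\mathbb Z$, so that every cell has exactly one edge of each kind. The two kinds flip $\tau$ and $\sigma$, respectively. Every component therefore contains a cell with signs $(+,+)$, from which it continues as
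$$\begin{aligned}
(t;\,u,+;\,v,+)&\to(t^+;\,u,+;\,v+t,-)\\
&\to(t^{++};\,u+t^+,-;\,v+t,-)\\
&\to(t^+;\,u+t^+,-;\,v-d,+)\\
&\to(t;\,u+d,+;\,v-d,+),
\end{aligned} \tag{7}$$
where $d=t^+-t\ne0$. The pattern repeats with shift $(d,-d)$ and never closes. After restricting to $u,v\in[m]$, every component is a finite path. Cells on one path with the same pair of signs have the same value of $u+v$.

Applying the last sentence of step (3) repeatedly, starting at both ends of a path, gives the following rule.

> **(∗)** If $T_{G^\circ}(X)$ vanishes on all cells of a path except possibly one, then all packets on the path are zero. Hence it vanishes on the remaining cell as well.

With $P'=Q'=\emptyset$, this shows that $T_{G^\circ}$ is injective, which proves (i).

**(5) The form of $w\in\mathcal W$.** Write $w$ as a limit of restrictions of matrices that equal $\alpha\beta^\top$ outside two rows. Pass to a subsequence on which these two rows are fixed, as are the $h$ other rows with largest $|\alpha_i|$ and the $h$ columns with largest $|\beta_j|$. Declare all of them exceptional.

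By (G2), some pair $i_0j_0\in O$ joins the $h$ rows to the $h$ columns. Every non-exceptional entry has modulus at most $|\alpha_{i_0}\beta_{j_0}|$, which stays bounded. Along a further subsequence, the non-exceptional submatrix converges to a matrix of rank at most one, which we again write as $\alpha\beta^\top$. It agrees with $w$ on $O$.

If a class contains fewer than $h$ nonzero entries of $\alpha$ or $\beta$, declare these exceptional too. The exceptional sets $P',Q'$ are still small. Let $\mathcal R$ and $\mathcal C$ be the sets of row and column classes that retain nonzero entries. By (G2), $[w]_1$ is nonzero on a cell if and only if the cell has image index $1$ and its classes lie in $\mathcal R\times\mathcal C$.

**(6) A corner of this rectangle is alone on its path.** Let $n\ge3$ and $T_{G^\circ}(X)=[w]_1$. Suppose that $\mathcal R\times\mathcal C\ne\emptyset$. Choose signs $(\sigma,\tau)$ that occur in it, with $\sigma=\tau$ if possible. Take the largest $u$ with $(u,\sigma)\in\mathcal R$ and the largest $v$ with $(v,\tau)\in\mathcal C$. The cell $(1;u,\sigma;v,\tau)$ is nonzero. No other cell on its path is nonzero, for the following reasons.

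- A nonzero cell with the same signs has $u'\le u$, $v'\le v$ and $u'+v'=u+v$, so it is the same cell.
- If $\sigma=\tau$, then by (7) all cells with other signs have a different image index, because $t,t^+,t^{++}$ are distinct.
- If $\sigma\ne\tau$, then all classes in $\mathcal R$ have sign $\sigma$ and all classes in $\mathcal C$ have sign $\tau$. No other signs occur among nonzero cells.

This contradicts (∗). Hence all cells vanish, and so do all packets.

Now take $i\in P'$ and a link $\omega$. The link has a slot $(t,v,\tau)$ with $t\ne1$. The equations $(t,ij)$ with $j\in Q_v^\tau\setminus Q'$ have value zero, and their unknowns $X_{bj}$ are already zero. The rank property gives $X_{ai}=0$ for all $a\in A_\omega$. Exceptional columns are treated in the same way. Thus $X=0$.

**(7) Generic tuples.** By F3, the tuples $G$ for which some $X\ne0$ satisfies $T_G(X)=[w]_1$ with $w\in\mathcal W$ form a Zariski-closed set. This set does not contain $G^\circ$, which proves (ii). $\square$

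**The block decomposition.** We apply the lemma as follows. Put $N=\lfloor K^{4/5}\rfloor$ and $\ell=\lfloor K/(2N)\rfloor$. Split $[K]$ into $2N$ *parts* of size $\ell$ or $\ell+1$. Pair each part $P$ with another part $P^*$, and call $P\cup P^*$ a *block*. An unknown $X_{ai}$ is *near* if $a$ and $i$ lie in the same block, and *far* otherwise. An equation $(t,ij)$ is *far* if $i$ and $j$ lie in different blocks.

Let $G^0\in V_O^n$ be generic among the tuples supported on the rectangles $P\times P^*$. For parts $P,Q$ in different blocks, the equations of $R_{G^0}$ on $P\times Q$ form the system $T_{G^0}$ with $A=Q^*$ and $B=P^*$. We denote it by $T^{PQ}$. These systems involve no near unknowns, and every far unknown belongs to one of them. Since $\ell=\Theta(K^{1/5})$, any polynomial number of applications of Lemma A.3 hold simultaneously with probability tending to one.

### A.3 Too Few Pairs Prevent Identifiability (Proposition 3.1 and Theorem 3.1)

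**Proof of Proposition 3.1.** Choose $J_t\in\mathbb R^{L\times K}$ with $J_t^\top J_t=G_t$ and mutually orthogonal column spaces. Choose $z_1,\dots,z_n$ so that, for each $k$, the numbers $(z_t)_k$ are distinct and nonzero, and so are the numbers $(Ez_t)_k$. For each $k$, take a smooth, properly embedded curve $b_k:\mathbb R\to\mathbb R^n$ with
$$b_k((z_t)_k)=(z_t)_k\,\mathbf e_t,\qquad b_k'((z_t)_k)=\mathbf e_t\qquad(t\in[n]).$$
For $n=1$ the identity works. For $n\ge2$, a line can be deformed to pass through finitely many distinct points with prescribed nonzero velocities. Define
$$g(z)=\sum_{t,k}b_{k,t}(z_k)\,J_t\mathbf e_k,$$
where $b_{k,t}$ is the $t$-th coordinate of $b_k$ and $z_k$ here denotes the $k$-th coordinate of $z$. This is an injective linear image of a product of properly embedded curves, so it is a proper embedding. It satisfies $O$-IMA because
$$\langle\partial_ig,\partial_jg\rangle=\sum_tb'_{i,t}\,b'_{j,t}\,(G_t)_{ij}.$$
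At the $t$-th chosen point, its value is $J_tz_t$ and its Jacobian is $J_t$.

Let $\pi$ be the normal retraction of a tubular neighborhood onto $g(\mathbb R^K)$. The map $f=D\,g^{-1}\circ\pi$, extended by a smooth cutoff, is a faithful encoder. By (1), the observations are $J_tz_t$, $Dz_t$ and $DG_t^{-1}J_t^\top$. Repeating the construction with $(J_tE^{-1},Ez_t,DE^{-1})$ in place of $(J_t,z_t,D)$ leaves all three unchanged. $\square$

**Proof of Theorem 3.1.** (a) If $n|O|<K(K-1)$, then $R_G$ has more unknowns than equations. If $i$ belongs to no pair, then the unknowns $X_{ai}$ do not occur in (3). In either case $\ker R_G\ne0$, and Lemma A.1 applies.

(b) Put $\kappa=np/2<1$. Fix an integer $k$ with $1/k<1-\kappa$, and then $\lambda\in(0,\kappa)$ with $k(\kappa-\lambda)<\eta$. Split every part of the block decomposition into $k$ nearly equal pieces. For $c\in[k]$, form $\Gamma_c\subseteq[K]$ by taking $\lfloor\lambda\ell\rfloor$ elements from each part, avoiding its $c$-th piece. Then $|\Gamma_c|=(\lambda+o(1))K$, and the complements of the sets $\Gamma_c$ cover $[K]$.

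Apply Lemma A.3(i) with $A=\Gamma_c\cap Q^*$ and $B=\Gamma_c\cap P^*$. It shows that $R_{G^0}$ is injective on matrices supported on the far positions of the rows in $\Gamma_c$. The same then holds for generic $G$. There are $O(K\ell)$ near positions, so the elements of $\ker R_G$ supported on the rows in $\Gamma_c$ form a space of dimension $O(K\ell)$.

With probability tending to one, $n|O|=(\kappa+o(1))K^2$. The projection of $\ker R_G$ onto the rows outside $\Gamma_c$ therefore has dimension at least
$$K(K-1)-n|O|-O(K\ell)=(1-\kappa-o(1))K^2.$$
Each row contributes at most $K$ dimensions. By Lemma A.1, at least $(1-\kappa-o(1))K$ concepts outside $\Gamma_c$ are ambiguous. At most $(\kappa-\lambda+o(1))K$ concepts outside $\Gamma_c$ are therefore not ambiguous. Summing over $c$ gives fewer than $\eta K$ such concepts in total. $\square$

### A.4 A Fraction Above $2/n$ Ensures Identifiability (Theorem 3.2)

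Fix $n\ge3$ and $2/n<p<1$, and put $\delta=(pq)^2/4$. For a vector $r$, define the linear space
$$Y_G(r)=\{y:\ [\Pi_O(ry^\top+yr^\top)]_1\in\operatorname{im}R_G\}.$$

**Lemma A.4 (Few disturbances can be absorbed).** *With probability tending to one, the following hold for generic $G$.*

*(i) $R_G$ is injective, and it remains injective after deleting any one equation $(1,ij)$.*

*(ii) If $r$ has exactly one nonzero entry, then $\dim Y_G(r)\le(q+\delta)K$. If $r$ has at least two, then $\dim Y_G(r)\le(q^2+\delta)K$.*

**Proof.** We work over $\mathbb C$, which implies the real statement. Apply Lemma A.3 with some $\lambda\in(1,np/2)$. We may assume that its conclusions hold for all systems $T^{PQ}$.

**(1) Bridges.** Index the blocks by $\mathbb Z_N$. In each block $\beta$, list every ordered pair $(i,a)$ of distinct elements twice. For the $k$-th item on the list, choose $j$ in block $\beta+k$ with $ij\in O$ and $aj\notin O$, and call $aj$ a *bridge*. Each choice fails with probability at most $(1-pq)^{2\ell}$, so with probability tending to one all choices are possible.

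The lists have length $O(\ell^2)=o(N)$. Thus any two blocks are joined by at most one bridge, and each block meets $O(\ell^2)$ bridges.

Let $H\in V_O$ be the adjacency matrix of the bridges, and put $G^\varepsilon=G^0+\varepsilon[H]_1$. Let $\Lambda_\varepsilon$ multiply the near unknowns by $1/\varepsilon$ and fix the far ones. Write $R^{\rm far}_G$ for the far equations of $R_G$. Since $R^{\rm far}_{G^0}$ involves no near unknowns, the limit
$$R^0=\lim_{\varepsilon\to0}R^{\rm far}_{G^\varepsilon}\Lambda_\varepsilon$$
exists. On $P\times Q$, it equals $T^{PQ}$ if no bridge joins the two blocks. Suppose instead that a bridge joins $a$ in the block of $P$ to $j$ in the block of $Q$. Then equation $(1,i'j')$ has the additional term
$$X_{ai'}\mathbf 1_{j'=j}+X_{jj'}\mathbf 1_{i'=a}, \tag{8}$$
which is supported on one column and one row.

**(2) Proof of (i).** Suppose that $R^0(X)$ vanishes except possibly at one equation of image $1$. For every $P,Q$, we then have $T^{PQ}(X)=[w]_1$ with $w$ supported on one column and at most two rows. Such a $w$ lies in $\mathcal W$, so Lemma A.3(ii) shows that all far unknowns vanish.

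For a bridge $aj$ chosen for $(i,a)$, equation $(1,ij)$ now has value $X_{ai}$ by (8). There are two such equations, and at least one of them vanishes. Hence the near unknowns vanish too.

So $R^0$ is injective, even after deleting one equation of image $1$. The same holds for $R_{G^\varepsilon}$ with small $\varepsilon\ne0$, and therefore for generic $G$.

**(3) Preparing (ii).** The tuples that violate (ii) form a constructible set. Suppose that it does not lie in a hypersurface. By F2, it is dense. We can therefore choose $\varepsilon_\nu\to0$ and violating tuples $G^{(\nu)}$ so close to $G^{\varepsilon_\nu}$ that
$$R^{\rm far}_{G^{(\nu)}}\Lambda_{\varepsilon_\nu}\to R^0. \tag{9}$$
Here $K$ and $O$ are fixed. We suppress the index $\nu$ on vectors.

Let $r$ witness the violation. Let $I$ be the support of $r$ if that is a singleton. Otherwise, let $I$ index two entries of largest modulus. Pass to a subsequence on which $I$ is fixed.

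Let $F$ be the set of indices that have an $O$-neighbor in $I$ and whose block neither meets $I$ nor is bridged to a block meeting $I$. The condition on blocks excludes $O(\ell^3)=o(K)$ indices. By Chernoff's inequality, with probability tending to one, every $I$ of size one or two satisfies
$$K-|F|\le(q^{|I|}+\delta)K.$$
Since $r$ violates (ii), the space $Y_{G^{(\nu)}}(r)$ contains a nonzero $y$ supported on $F$. Scale $y$ so that
$$\max\{|r_iy_j|:\ i\in I,\ j\in F,\ ij\in O\}=1.$$
This is possible because every index in $F$ has a neighbor in $I$, and $r$ is nonzero on $I$.

**(4) Passing to the limit.** We claim that $|r_iy_j|\le1$ whenever $ij\in O$. This is clear if $y_j=0$ or $i\in I$. Otherwise, $j$ has a neighbor $i'\in I$, and $|r_i|\le|r_{i'}|$.

Thus $w^{(\nu)}=\Pi_O(ry^\top+yr^\top)$ is bounded. Pass to a subsequence on which it converges to some $w$, and on which a fixed pair $(i,j)$ attains the maximum above.

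Let $P\ni i$ and $Q\ni j$ be the corresponding parts. Their blocks are distinct and not bridged. Since $y$ vanishes on $P$, the matrix $ry^\top+yr^\top$ has rank one on $P\times Q$, and its entry $(i,j)$ has modulus one. The restriction $w^{PQ}$ of $w$ to $P\times Q$ is therefore a nonzero element of $\mathcal W$.

Write $[w^{(\nu)}]_1=R_{G^{(\nu)}}\Lambda_{\varepsilon_\nu}X^{(\nu)}$. By (9) and the injectivity of $R^0$, the matrices $X^{(\nu)}$ are bounded. Any limit point $X$ satisfies $T^{PQ}(X)=[w^{PQ}]_1$. Lemma A.3(ii) then forces $w^{PQ}=0$, a contradiction. $\square$

**Proof of Theorem 3.2.** Call an ordered pair $(k,l)$ *free* for a graph if $k=l$ or $kl$ is not an edge. With probability tending to one, the conclusions of Lemma A.4 hold, and every $k$ has at least $(q-\delta)K$ free partners in $O$. Fix such a graph $O$, and suppose that $(O,n)$ is not identifying.

In the open set given by Lemma A.2, choose a tuple $G$ that satisfies Lemma A.4. Let $E$, $O'$ and $\mathcal U$ be as in Lemma A.2. Write $r_1,\dots,r_K$ for the rows of $E$, and let $S$ index those with at least two nonzero entries. Since $E$ is invertible and not monomial, $S\ne\emptyset$. We derive incompatible bounds on $|S|$.

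**(1) $S$ is small.** If $(k,l)$ is free for $O'$, then $r_kr_l^\top+r_lr_k^\top\in\mathcal U$. By (4), $r_l\in Y_G(r_k)$. The rows are linearly independent. By Lemma A.4(ii), $k$ therefore has at most $(q+\delta)K$ free partners in $O'$, and at most $(q^2+\delta)K$ if $k\in S$.

Since $|O'|=|O|$, the two graphs have equally many free pairs. Using $q-q^2=pq$, we obtain
$$(q-\delta)K^2\le(q+\delta)K^2-pq\,|S|K.$$
Hence
$$|S|\le\frac{2\delta K}{pq}=\frac{pqK}2. \tag{10}$$

**(2) $S$ is large.** The rows outside $S$ are multiples of distinct unit vectors. Permute the rows of $E$, relabeling $O'$ and $S$ accordingly, so that $r_k$ is a multiple of $\mathbf e_k$ for all $k\notin S$. This does not change $\mathcal U$.

Let $k,l\notin S$ be distinct and free for $O'$. Then $\mathbf e_k\mathbf e_l^\top+\mathbf e_l\mathbf e_k^\top\in\mathcal U$. If $kl$ belonged to $O$, then (4) would give a nonzero element of $\operatorname{im}R_G$ supported on the single equation $(1,kl)$. This contradicts Lemma A.4(i). So every pair that avoids $S$ and is free for $O'$ is also free for $O$.

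The totals are equal, so $O'$ has at least as many free pairs meeting $S$ as $O$ does. This gives
$$2|S|(q^2+\delta)K\ \ge\ 2|S|(q-\delta)K-|S|^2.$$
Dividing by $|S|>0$ yields $|S|\ge2(pq-2\delta)K>pqK$, which contradicts (10). $\square$

### A.5 A Perfect Matching Ensures Identifiability (Theorem 3.3)

**Proof.** The negative statement follows from Theorem 3.1(a) with $|O|=K/2$.

For the positive statement, (3) splits into one system for each pair $ij\in O$. Its $2K-2$ unknowns are $X_{ai}$ for $a\ne i$ and $X_{bj}$ for $b\ne j$. Their coefficients $(G_t)_{aj}$ and $(G_t)_{bi}$ are distinct unconstrained entries of $G_t$. The equations of any $2K-2$ images are therefore generically injective.

Let $n=2K-1$, and suppose that $(O,n)$ is not identifying. Take $G$, $E$ and $\mathcal U$ from Lemma A.2, with $G$ generic. For $U\in\mathcal U$, write $[\Pi_OU]_1=R_G(X)$. The equations of images $2,\dots,n$ force $X=0$. Hence $\mathcal U\subseteq V_O$.

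Let $\Delta$ be diagonal with distinct entries. By (5), the off-diagonal part of $E^{-1}\Delta E$ lies in $\ker R_G$, so $E^{-1}\Delta E$ is diagonal. Its entries are distinct, and the rows of $E$ are its left eigenvectors. Thus $E$ is monomial, a contradiction. $\square$
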